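# Randomized Feedback Policies for Convex Multi-Stage Programs: A Sample Size Quadratic in the Horizon at Fixed Support Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The scenario approach replaces uncertain constraints by sampled ones, and its feasibility guarantees hold for every distribution. For multi-stage problems, such guarantees mainly cover decisions that are fixed in advance or follow a finitely parametrized rule. If decisions may react freely to observations, the solution of the sampled tree program can be unreliable until the sample size is exponential in the number of stages.

This paper shows that a different policy needs only polynomially many samples. Consider a convex program with $N$ stages and i.i.d. uncertainties, whose consecutive stages are coupled through at most $\rho$ linear functionals (the 'support rank'). If an almost surely feasible policy exists, then
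$$O\Bigl(\frac N\varepsilon\Bigl[\rho^2(N+\rho)\log(\rho+1)+\rho\log\frac1\theta\Bigr]\Bigr)$$
samples yield, with confidence $1-\theta$, a feedback policy that fails with probability at most $\varepsilon$ and costs no more than the robust optimum. For each fixed $\rho\ge6$, this is optimal among all methods up to a constant factor, provided that $N\ge12$, $\varepsilon\le1/32$ and $\theta\le1/4$. A sampling-and-discarding version needs no robust feasibility. It competes with the best policy whose conditional risks are smaller by a factor of order $\rho$. The results concern the amount of data; the construction takes exponential time.

## 1 Introduction

Many decisions in production planning, finance and control are taken in sequence. An initial decision $x_0$ is followed by the observation of an uncertainty $\delta_1$, then by a decision $x_1$, and so on. Each decision must be compatible with its predecessor:
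$$f_i(x_{i-1},x_i,\delta_1,\dots,\delta_i)\le0,\qquad i=1,\dots,N.\tag{1.1}$$
A poor early decision may leave no feasible continuation. When the uncertainty is known only through samples, the basic question is how many are needed to pass all $N$ stages with high probability, without an excessive cost.

### 1.1 The Scenario Approach

For a single convex decision in $\mathbb R^d$, the answer is well understood. Optimizing subject to $O((d+\log(1/\theta))/\varepsilon)$ sampled constraints gives a violation probability of at most $\varepsilon$, with confidence $1-\theta$ [3, 4]. Some samples may be discarded to lower the cost [5]. No Lipschitz constant or feasibility margin enters these bounds.

Schildbach, Fagiano and Morari [16] extended the theory to multiple chance constraints, with multi-stage problems as their leading example. They replaced $d$ by the *support rank* of each constraint, which is the dimension of the subspace on which it depends. Related multi-constraint results appear in [7, 10]. In this setting the whole decision vector is selected before any uncertainty is observed.

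### 1.2 Multi-Stage Problems with Feedback

Feedback can be introduced through finitely many basis functions [18]. The sample size then grows with the basis, and the restricted problem can be infeasible even if the original one is not. Scenario-based predictive control admits closed-loop guarantees in terms of a support rank, under the assumption that the successive programs remain feasible [15]. Two-stage problems without complete recourse are treated in [6].

A horizon-independent bound is obtained in [12] by attaching separate recourse variables to sampled paths. It controls whether a new path has a feasible completion, but it does not supply a rule that finds this completion stage by stage. The program on a sampled tree is studied in [13]. Example 2.7 below shows that the solution on a single tree can require exponentially many samples, already for support rank two.

### 1.3 Novel Contributions

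This paper determines the dependence of the sample size on the horizon for unrestricted feedback. Throughout, the constraints are convex and the uncertainties are i.i.d.

First, a policy is constructed whose sample size is polynomial in the horizon and the support rank, and otherwise independent of all dimensions (Theorem 4.1). If the robust problem is feasible, the policy costs no more than its optimum (Corollary 4.3). No polynomial bound of this generality appears to have been known.

Second, robust feasibility is removed by discarding samples (Theorem 5.1). The benchmark becomes the best policy under conditional chance constraints, and the risk levels are inflated by a factor of order $\rho$.

Third, every method is shown to need order $\rho N^2/\varepsilon$ samples in the worst case (Theorem 6.2). For fixed $\rho\ge6$, and in the parameter range of the abstract, the minimax sample size for robustly feasible problems is therefore
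$$\Theta\Bigl(\frac{N\,(N+\log(1/\theta))}{\varepsilon}\Bigr).$$

The policy solves tree programs on subsamples into which the observed history has been inserted. It then keeps its state deep inside the cloud of their states. Aggregation over subsamples goes back to [2], and aggregation by approximate centerpoints is used in [9]. The analysis borrows sample compression [11] and the pairing of a forward with a backward martingale from [1]. Its main new step is the Insertion Lemma: a deep point usually remains deep when a new sample is inserted, however that point was chosen from the data.

Three limitations remain. The policy is not computationally efficient, the constants are large, and the upper and lower bounds differ polynomially in $\rho$.

### 1.4 Organization of the Paper

Section 2 states the problem and defines the policy. Section 3 develops the required properties of deep points. Section 4 proves the sample bounds, and Section 5 treats discarding. Section 6 gives the example behind the lower bound.

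## 2 Problem Formulation

This section introduces the multi-stage program, its sampled counterpart, and the scenario policy. All logarithms are natural, and $\delta_{[i]}:=(\delta_1,\dots,\delta_i)$.

### 2.1 Multi-Stage Program with Chance Constraints

The objective is $c^{\mathrm T}x_0$. The decisions $x_i\in\mathbb X_i\subset\mathbb R^{d_i}$ are subject to (1.1).

**Assumption 2.1 (Uncertainty).** The uncertainties $\delta_1,\dots,\delta_N$ and the $K$ samples forming the multi-sample $\omega$ are i.i.d. on a standard Borel space $\Delta$. Their law $\Pr$ is unknown.

**Assumption 2.2 (Convexity).** Each $\mathbb X_i$ is non-empty, compact and convex. Each $f_i$ is real-valued, measurable, and convex in $(x_{i-1},x_i)$.

**Assumption 2.3 (Support Rank).** For some $\rho\ge1$ there are linear maps $P_i:\mathbb R^{d_i}\to\mathbb R^\rho$ such that $f_{i+1}$ depends on $x_i$ only through the *state* $P_ix_i$.

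Put $P_N:=0$ and $q:=\rho+1$.

**Remark 2.4 (Generality).** (a) A linear system with random matrices and convex constraints is covered by letting $x_i$ consist of its state and input. (b) The worst case of a sum of bounded convex stage costs is minimized by passing on the remaining budget, which raises $\rho$ by one. (c) Constraints involving all earlier decisions are covered by copying these decisions into $x_i$. Then $\rho$ is at most the total number of original decision variables.

**Definition 2.5 (Violation Probability).** A *policy* selects each $x_i$ as a possibly randomized function of $\delta_{[i]}$, or stops. It *fails at stage $i$* if $i$ is the first stage at which it stops or violates (1.1). The probability of this event is $V_i$, and $V:=\sum_{i=1}^NV_i$.

For a policy computed from $\omega$, these probabilities are conditional on $\omega$. For levels $\eta=(\eta_1,\dots,\eta_N)$, the benchmark is
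$$J^\star(\eta):=\inf\bigl\{c^{\mathrm T}x_0\ \big|\ \Pr[\text{failure at stage }i\mid\delta_{[i-1]}]\le\eta_i\ \text{ a.s. for all }i\bigr\}.\tag{2.1}$$
The infimum ranges over all deterministic policies, designed with full knowledge of $\Pr$. In particular, $J^\star(0)$ is the *robust optimum*.

An independent uniform tag in $[0,1]$ is appended to every sample and every uncertainty. All draws are then almost surely distinct and can be sorted by their tags, so collections of draws may be treated as sets. All policies and tie-break rules are taken to be measurable.

### 2.2 The Scenario Tree Program

Fix integers $R_1,\dots,R_N\ge0$. The case without discarding is $R_1=\dots=R_N=0$.

**Definition 2.6 (Tree Program).** Let $\Xi\subset\Delta$ be finite. A *node* is a string of at most $N$ distinct elements of $\Xi$. The program $\mathrm{TP}[\Xi]$ selects a set of *kept* nodes, and a decision $x(\xi_{[i]})\in\mathbb X_i$ at each kept node $\xi_{[i]}$, subject to the following conditions:

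- The empty string (the root) is kept, and so is the parent of every other kept node.
- A kept node of length $i-1$ has at most $R_i$ children that are not kept.
- Every kept node of length $i\ge1$ satisfies $f_i\bigl(x(\xi_{[i-1]}),x(\xi_{[i]}),\xi_{[i]}\bigr)\le0$.

The cost of the root decision is minimized. Ties are broken by a rule that depends only on the set $\Xi$.

Write $x^\Xi$ for the solution and $y^\Xi(\xi_{[i]}):=P_ix^\Xi(\xi_{[i]})$ for its states. If the node is not kept, or the program is infeasible, set $y^\Xi(\xi_{[i]}):=\dagger$, a symbol outside $\mathbb R^\rho$.

The obvious method is to solve $\mathrm{TP}[\omega]$. It can fail badly.

**Example 2.7 (A Single Tree).** Let $N=T+2$ and all $R_i=0$. The uncertainty consists of a fair coin and an independent uniform index $j\in\{0,\dots,2^T-1\}$. Let $\varphi_j$ be the piecewise linear function which, at an integer $b\ge0$, equals $b^2$ if the binary digit of weight $2^j$ in $b$ is one, and $b^2+1/2$ otherwise. It is convex and strictly increasing.

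All $\mathbb X_i$ are large boxes in $\mathbb R_+^2$ with a corner at the origin. The initial decision is $(b,t)$, with cost $t$. Stage 1 requires $t\ge\varphi_j(b)$ and splits the budget $b$ into two parts. At each of the next $T$ stages, the coin selects one part, which is split again. If these coins spell the index $j$ observed at the last stage, the remaining budget must be at least $2^j$.

This problem is robustly feasible and has $\rho=2$. Suppose each side of the coin occurs at least $N$ times in $\omega$. Then $\mathrm{TP}[\omega]$ selects $b=\sum2^j$, summed over the distinct sampled indices, and $t=b^2$. Every unsampled index violates the first constraint, so $V_1\ge1-K2^{-T}$.

### 2.3 The Scenario Policy

The *depth* [17] of $y\in\mathbb R^\rho$ with respect to a finite measure $\mu$ is
$$D(y;\mu):=\inf\{\mu(H)\mid H\text{ a closed halfspace containing }y\}.$$
The Centerpoint Theorem [14] states that every finite Borel measure on $\mathbb R^\rho$ has a point of depth at least $\mu(\mathbb R^\rho)/q$.

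**Assumption 2.8 (Sample Size).** $K=10q\ell$ for an integer $\ell\ge N$.

Put $m:=2\ell$. Once $\delta_{[i]}$ has been observed, define the measure $\mu_i$ on $\mathbb R^\rho$ as follows: $\mu_i(E)$ is the fraction of the $(m-i)$-subsets $A\subset\omega$ for which
$$y^{A\cup\{\delta_1,\dots,\delta_i\}}(\delta_{[i]})\in E.$$
The depth thresholds are $\alpha_i:=(2q)^{-1}(32q^2)^{-i}$.

**Definition 2.9 (Scenario Policy).** (a) The decision $x_0$ minimizes $c^{\mathrm T}x$ over all $x\in\mathbb X_0$ with $D(P_0x;\mu_0)\ge\alpha_0$. (b) At stage $i\ge1$, the policy selects any $x_i\in\mathbb X_i$ that satisfies (1.1) and $D(P_ix_i;\mu_i)\ge\alpha_i$. It stops if there is none.

If (a) has no solution, no policy is returned. By convention the cost is then $+\infty$ and all $V_i$ are zero. The cost bounds in Sections 4 and 5 exclude this outcome.

## 3 Structural Properties of Deep Points

Each stage consists of two events: an uncertainty is observed, and a decision is taken. This section shows that each event reduces the depth by a factor of order $q$ at most, except with small probability.

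### 3.1 Continuation of a Deep Point

**Lemma 3.1 (Continuation).** Consider finitely many weighted pairs $(y_t,y_t')\in\mathbb R^\rho\times\mathbb R^\rho$, with marginal measures $\nu$ and $\nu'$. If $D(y;\nu)\ge\beta>0$, then there is a point $y'$ with $D(y';\nu')\ge\beta/q$ such that $(y,y')$ is a convex combination of the pairs.

*Proof.* Call an index set $F$ *large* if its complement has weight less than $\beta/q$. Define the convex sets
$$Q_F:=\bigl\{z\ \big|\ (y,z)\in\operatorname{conv}\{(y_t,y'_t)\mid t\in F\}\bigr\}.$$
The intersection $F_0$ of any $q$ large sets omits weight less than $\beta$. Hence $y\in\operatorname{conv}\{y_t\mid t\in F_0\}$, since otherwise separation would contradict $D(y;\nu)\ge\beta$. Thus any $q$ of the sets $Q_F$ with $F$ large intersect. By Helly's Theorem they all contain a common point $y'$.

Suppose a closed halfspace $H\ni y'$ had $\nu'(H)<\beta/q$. Then $F=\{t\mid y'_t\notin H\}$ would be large while $y'\notin Q_F$, a contradiction. $\square$

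### 3.2 The Effect of One Sample

The rest of this section uses an abstract setting, under Assumptions 2.1 and 2.8. Fix an integer $n$ with $\ell\le n\le2\ell$. To every $n$-set $A\subset\Delta$ assign, measurably, a point $\phi(A)\in\mathbb R^\rho\cup\{\dagger\}$ and a subset $\mathcal R(A)\subset A$ with at most $R$ elements.

For a finite set $B\subset\Delta$, a point $\delta\notin B$, and $E\subset\mathbb R^\rho$, define:

- $\mu_B(E)$ is the fraction of the $n$-subsets $A\subset B$ with $\phi(A)\in E$.
- $\mu_B^\delta(E)$ is the fraction, among the $n$-subsets $A\subset B\cup\{\delta\}$ containing $\delta$, of those with $\phi(A)\in E$ and $\delta\notin\mathcal R(A)$.

Fix $\alpha\in(0,1/2]$, and put
$$h:=K/5,\qquad \tau:=\frac1{6q},\qquad a:=\frac{\alpha}{8q}.$$
For $L\subset\mathbb R^\rho$, the loss of mass caused by inserting $\delta$ is measured by
$$G_L(B,\delta):=\max\Bigl\{0,\ \max_H\bigl[\mu_B(L\cap H)-4\mu_B^\delta(L\cap H)\bigr]-\tau\mu_B(L)\Bigr\},\tag{3.1}$$
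where $H$ ranges over closed halfspaces. Let $g_L(B,\delta):=G_L(B,\delta)/\mu_B(L)$ if $\mu_B(L)\ge a$, and $g_L(B,\delta):=0$ otherwise. Then
$$0\le g_L\le1,\qquad G_L(B,\delta)\le a+g_L(B,\delta)\,\mu_B(L).\tag{3.2}$$

**Lemma 3.2 (Leave-One-Out Bound).** For every $L$ and every $B$ with $2h<|B|\le3h$,
$$\sum_{\xi\in B}g_L(B\setminus\{\xi\},\xi)\le s:=84q\Bigl(\log\frac{11q}\alpha+R+\rho\log(432q^3)\Bigr).$$

*Proof.* Denote the summands by $g_\xi$. Under a probability $\mathbf P$, let $A$ be a uniform $n$-subset of $B$, and put $Y:=\phi(A)$. The inclusion probability $p:=n/|B|$ satisfies $1/(6q)\le p\le1/4$. Let $v:=\mathbf P[Y\in L]$. Unless all $g_\xi$ vanish, $v\ge(1-p)a\ge\alpha/(11q)$.

For $J\subset B$ and $t\in\mathbb R$, the moment generating function of $|A\cap J|$ is at most that under sampling with replacement [8, Thm. 4]. Therefore $\mathbf E\,e^{t|A\cap J|}\le\exp(p|J|(e^t-1))$. For any event $F$ of positive probability, Jensen's inequality gives
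$$t\sum_{\xi\in J}\mathbf P[\xi\in A\mid F]\le p|J|(e^t-1)+\log\frac1{\mathbf P[F]}.\tag{3.3}$$

First, let $J_1$ contain all $\xi$ with $\mathbf P[\xi\in A\mid Y\in L]>2/3$. Since $2/3-(e-1)/4>1/5$, inequality (3.3) with $t=1$ yields $|J_1|\le5\log(1/v)$. Every $\xi\notin J_1$ satisfies
$$\mu_{B\setminus\{\xi\}}(L)\ge\frac{v}{3(1-p)}.\tag{3.4}$$

Second, let $J$ contain all $\xi\notin J_1$ with $g_\xi>0$. For each of them, choose a halfspace $H_\xi$ attaining the inner maximum in (3.1). These halfspaces produce at most $(|J|+1)^\rho$ membership patterns in $\mathbb R^\rho$. Partition the event $\{Y\in L\}$ into events $F$ of positive probability according to the pattern of $Y$.

An event $F$ on which $Y\in H_\xi$ contributes
$$\mathbf P[F]\Bigl(\frac{\mathbf P[\xi\notin A\mid F]}{1-p}-\frac{4\,\mathbf P[\xi\in A\setminus\mathcal R(A)\mid F]}{p}\Bigr)$$
to the square bracket in (3.1). This is at most $\mathbf P[F]/(1-p)$, and it can be positive only if $\xi$ belongs to
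$$J_F:=\{\xi\in B\mid \mathbf P[\xi\in A\setminus\mathcal R(A)\mid F]<p/3\}.$$
Because $|\mathcal R(A)|\le R$, it holds that $\sum_{\xi\in J_F}\mathbf P[\xi\in A\mid F]\le p|J_F|/3+R$. Since $1-1/e-1/3>1/4$, inequality (3.3) with $t=-1$ yields
$$|J_F|\le\frac4p\Bigl(\log\frac1{\mathbf P[F]}+R\Bigr).$$

Third, divide by $\mu_{B\setminus\{\xi\}}(L)$, use (3.4), and sum over $J$:
$$\sum_{\xi\in J}(g_\xi+\tau)\le3\sum_F\frac{\mathbf P[F]}v|J_F|\le\frac{12}p\Bigl(\log\frac1v+R+\rho\log(|J|+1)\Bigr).$$
The last step bounds the entropy of the weights $\mathbf P[F]/v$ by the logarithm of their number. For $\lambda:=12\rho/(p\tau)\ge1$, one has $\log(|J|+1)\le\log\lambda+|J|/\lambda$, so the term $\tau|J|$ cancels. Finally, use $12/p\le72q$ and $\lambda\le432q^3$, and add $|J_1|$. $\square$

### 3.3 Halfspaces That Depend on the Data

The state of the policy depends on all samples, and so do the halfspaces that matter for it. The next lemma shows that such a halfspace can be guessed approximately from a fifth of the data.

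A *guess* consists of $q$ subsets of $\{1,\dots,K\}$ of size $n$, and $q$ signs $\varsigma_1,\dots,\varsigma_q$. Let $A_1,\dots,A_q\subset\omega$ be the corresponding sets of samples. Let $(w,w_0)\in\mathbb R^q$ be the vector of least Euclidean norm such that
$$\varsigma_j\bigl(w^{\mathrm T}\phi(A_j)+w_0\bigr)\ge1\qquad\text{for all }j\text{ with }\phi(A_j)\ne\dagger.\tag{3.5}$$
The guess defines the set $L:=\{z\mid w^{\mathrm T}z+w_0>0\}$. If (3.5) is infeasible, put $L:=\emptyset$.

**Lemma 3.3 (Guessing).** Fix $\omega$, and let $H$ be a closed halfspace or $\mathbb R^\rho$. A uniformly random guess satisfies $\mu_\omega(L\triangle H)\le\alpha/4$ with probability at least $\gamma:=\frac12(2Q)^{-q}$, where $Q:=\lceil8q/\alpha\rceil$.

*Proof.* Draw $Q$ independent subsets instead of $q$, and use the correct signs: $\varsigma_j=1$ exactly when $\phi(A_j)\in H$. Then (3.5) is feasible. By the optimality conditions and Carathéodory's Theorem for cones, the solution of any such system is determined by at most $q$ of its constraints.

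Among $Q+1$ such constraints, at most $q$ are therefore violated by the solution for the other $Q$. Every point of $L\triangle H$ violates its own constraint. By exchangeability,
$$\mathbb E\,\mu_\omega(L\triangle H)\le q/(Q+1)\le\alpha/8.$$
With probability at least $1/2$, the error is thus at most $\alpha/4$, and some $q$ of the $Q$ subsets define the same $L$. By a union bound, $q$ correctly signed subsets succeed with probability at least $\frac12Q^{-q}$. Random signs are correct with probability $2^{-q}$. $\square$

Now draw a uniform guess and a uniform permutation $\sigma$ of $\{1,\dots,K\}$, independently of each other and of $\omega$. Let $I$ be the union of the guessed index sets, so that $|I|\le qn\le h$. Let $B_k$ be the set of the first $k$ samples in the order $\sigma$. Put $\chi_k:=1$ if $\sigma(k+1)\notin I$, and $\chi_k:=0$ otherwise. Define
$$\bar g(B):=\int g_L(B,\delta)\Pr[\mathrm d\delta],\qquad Z:=\sum_{k=2h}^{3h-1}\chi_k\,\bar g(B_k).$$

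**Lemma 3.4 (Exponential Moment).** $\mathbb E\,e^{Z/4}\le e^s$.

*Proof.* Condition on the guess, on $\sigma$, and on the samples indexed by $I$. Then $L$ and all $\chi_k$ are fixed, and the remaining samples are i.i.d. Let $\xi_{k+1}$ be the sample in position $k+1$. Put $U_k:=\chi_kg_L(B_k,\xi_{k+1})$ and $U:=\sum_{k=2h}^{3h-1}U_k$.

Given the first $k$ samples, $U_k$ has mean $\chi_k\bar g(B_k)$. Since $e^{-t}\le1-t/2$ on $[0,1]$, successive conditioning gives $\mathbb E\,e^{Z/2-U}\le1$.

Next, let $\mathcal G_k$ be generated by the unordered set $B_k$ and by $\xi_{k+1},\dots,\xi_K$. These $\sigma$-algebras decrease in $k$, and $U_k$ is $\mathcal G_k$-measurable. Suppose $\chi_k=1$. Given $\mathcal G_{k+1}$, the sample $\xi_{k+1}$ is uniform among the elements of $B_{k+1}$ not indexed by $I$, of which there are at least $h$. Lemma 3.2 gives $\mathbb E[U_k\mid\mathcal G_{k+1}]\le s/h$. Since $e^t\le1+2t$ on $[0,1]$, successive conditioning gives $\mathbb E\,e^U\le e^{2s}$.

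The claim follows from the two estimates by the Cauchy–Schwarz inequality. $\square$

### 3.4 The Insertion Lemma

**Lemma 3.5 (Insertion).** There are a universal constant $C_0$ and a random variable $M=M(\omega)>0$ with $\mathbb EM\le1$ for which the following holds almost surely. Every $y$ with $D(y;\mu_\omega)\ge\alpha$ satisfies
$$\Pr\Bigl\{\delta\ \Big|\ D(y;\mu_\omega^\delta)<\frac\alpha{32q}\Bigr\}\le\frac{240q}K\Bigl(C_0\,q\Bigl[\log\frac1\alpha+q\log q+R\Bigr]+\log M\Bigr).\tag{3.6}$$
The right-hand side is always non-negative.

*Proof.* Put $M:=e^{-s}\,\mathbb E[e^{Z/4}\mid\omega]$. Then $M\ge e^{-s}$, and $\mathbb EM\le1$ by Lemma 3.4. By the formulas for $s$ and $\gamma$, a universal $C_0$ can be chosen such that
$$s+\log\frac{4}{3\alpha\gamma}\le C_0\,q\Bigl[\log\frac1\alpha+q\log q+R\Bigr].\tag{3.7}$$
This proves non-negativity. Fix $\omega$ and $y$. Let $\Delta'$ be the set on the left of (3.6), and assume that its probability $r$ is positive.

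*Step 1: reduction to one halfspace.* For each $\delta\in\Delta'$ there is a vector $b_\delta\ne0$ such that
$$H_\delta:=\{z\mid b_\delta^{\mathrm T}(z-y)\ge0\}\quad\text{satisfies}\quad\mu_\omega^\delta(H_\delta)<\frac\alpha{32q}.$$
The measure has finite support, so the admissible vectors form an open set. Hence $b_\delta$ can be chosen measurably from the rational vectors.

Let $b$ be a centerpoint of the law of $b_\delta$ conditional on $\Delta'$, and put $H:=\{z\mid b^{\mathrm T}(z-y)\ge0\}$. This is a closed halfspace containing $y$, or all of $\mathbb R^\rho$. Thus $\mu_\omega(H)\ge\alpha$. For each $z\in H$, the set $\{b'\mid b'^{\mathrm T}(z-y)\ge0\}$ contains $b$, and therefore
$$\Pr\{\delta\in\Delta'\mid z\in H_\delta\}\ge r/q.\tag{3.8}$$

*Step 2: choice of a guess.* By Lemma 3.3 and the definition of $M$, some guess satisfies both
$$\mu_\omega(L\triangle H)\le\alpha/4\qquad\text{and}\qquad\mathbb E_\sigma e^{Z/4}\le e^sM/\gamma.$$
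Fix this guess and put $u:=\mu_\omega(L)$. Then $u\ge3\alpha/4$, $\mu_\omega(L\cap H)\ge2u/3$, and $a\le u/(6q)$.

*Step 3: lower bound on the loss.* Substitute $H_\delta$ into (3.1), and note that $4\mu_\omega^\delta(H_\delta)<a$. By (3.8),
$$\int_{\Delta'}G_L(\omega,\delta)\Pr[\mathrm d\delta]\ge r\Bigl(\frac{2u}{3q}-a-\tau u\Bigr)\ge\frac{ru}{3q}.\tag{3.9}$$

*Step 4: upper bound on the loss.* Let $2h\le k<3h$. Averaging $\mu_{B_k}$ and $\mu_{B_k}^\delta$ over $\sigma$ gives $\mu_\omega$ and $\mu_\omega^\delta$. Expression (3.1) is convex in this pair of measures, so $G_L(\omega,\delta)\le\mathbb E_\sigma G_L(B_k,\delta)$. By (3.2), the integral in (3.9) is at most
$$ra+\mathbb E_\sigma\bigl[\bar g(B_k)\,\mu_{B_k}(L)\bigr].$$

Put $W:=\mu_{B_{2h}}(L)$. Given the set $B_k$, the variables $W$ and $\chi_k$ are independent. The first has mean $\mu_{B_k}(L)$, and the second has mean at least $1-|I|/(K-k)\ge1/2$. Hence the last expectation is at most $2\,\mathbb E_\sigma[\chi_k\bar g(B_k)W]$. Averaging over $k$ bounds the integral by $ra+(2/h)\,\mathbb E_\sigma[ZW]$.

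Since $W\le1$ and $W/u$ is a probability density, Jensen's inequality gives
$$\mathbb E_\sigma[ZW]\le4u\log\mathbb E_\sigma\Bigl[\frac Wu e^{Z/4}\Bigr]\le4u\log\frac{e^sM}{\gamma u}.$$
Comparison with (3.9) yields
$$r\le\frac{48q}h\log\frac{e^sM}{\gamma u}.$$
Together with (3.7) and $h=K/5$, this proves (3.6). $\square$

## 4 Feasibility of the Scenario Policy

This section first bounds the violation probabilities, and then derives explicit sample sizes for robustly feasible problems.

### 4.1 The Sampling Theorem

**Theorem 4.1 (Sampling Theorem).** Let Assumptions 2.1, 2.2, 2.3 and 2.8 hold, and put $\zeta_i:=q(i+q)\log q+qR_i$. There is a universal constant $C$ such that, for every $\theta\in(0,1)$, the scenario policy satisfies
$$\Pr{}^K\Bigl[V_i>\frac{Cq}K\Bigl(\zeta_i+\log\frac1\theta\Bigr)\Bigr]\le\theta\qquad\text{for each }i=1,\dots,N,\tag{4.1}$$
$$\Pr{}^K\Bigl[V>\frac{Cq}K\Bigl(\sum_{i=1}^N\zeta_i+N\log\frac1\theta\Bigr)\Bigr]\le\theta.\tag{4.2}$$

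*Proof.* Fix a stage $i$ and a history $\delta_{[i-1]}$, which is independent of $\omega$. Put $n:=m-i+1\in[\ell,2\ell]$. For an $n$-set $A$, let $\Xi:=A\cup\{\delta_1,\dots,\delta_{i-1}\}$ and $\phi(A):=y^\Xi(\delta_{[i-1]})$. If $\phi(A)\ne\dagger$, let $\mathcal R(A)$ contain those $\xi\in A$ for which the child $(\delta_{[i-1]},\xi)$ is not kept. Otherwise let $\mathcal R(A):=\emptyset$.

This is the setting of Section 3.2, with $R=R_i$ and $\mu_\omega=\mu_{i-1}$. Moreover, $\mu_\omega^{\delta_i}$ and $\mu_i$ are the two marginals of the pairs
$$\bigl(y^\Xi(\delta_{[i-1]}),\,y^\Xi(\delta_{[i]})\bigr),$$
taken over those trees in the definition of $\mu_i$ that keep the node $\delta_{[i]}$.

Suppose the policy reaches stage $i$. Its state $y:=P_{i-1}x_{i-1}$ then satisfies $D(y;\mu_\omega)\ge\alpha_{i-1}$. Suppose also that
$$D(y;\mu_\omega^{\delta_i})\ge\alpha_{i-1}/(32q).\tag{4.3}$$
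By Lemma 3.1, some convex combination of the pairs equals $(y,y')$ with $D(y';\mu_i)\ge\alpha_i$. Apply the same combination to the decisions at the two nodes, and call the result $(\tilde x_{i-1},\tilde x_i)$. It satisfies (1.1) by convexity, and $\tilde x_i\in\mathbb X_i$. Since $P_{i-1}\tilde x_{i-1}=y$, Assumption 2.3 allows $\tilde x_{i-1}$ to be replaced by $x_{i-1}$. Thus $\tilde x_i$ is admissible in Definition 2.9(b), and the policy does not fail at stage $i$.

A failure at stage $i$ therefore requires (4.3) to be false. Lemma 3.5 bounds the probability of this event, in terms of a variable $M_i(\omega,\delta_{[i-1]})$. The lemma covers all deep points at once, so the dependence of $y$ on $\omega$ is harmless.

Let $\bar M_i(\omega)$ be the average of $M_i$ over the history, so that $\mathbb E\bar M_i\le1$. Since $\log(1/\alpha_{i-1})\le7i\log q$, Jensen's inequality gives
$$V_i\le\frac{240q}K\bigl(7C_0\zeta_i+\log\bar M_i\bigr).$$
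Markov's inequality for $\bar M_i$ proves (4.1). For (4.2), sum over $i$, use
$$\sum_{i=1}^N\log\bar M_i\le N\log\Bigl(\frac1N\sum_{i=1}^N\bar M_i\Bigr),$$
and apply Markov's inequality to the average. $\square$

### 4.2 Explicit Bounds on the Sample Size

**Lemma 4.2 (Cost).** Suppose that $\mathrm{TP}[A]$ has optimal value at most $J<\infty$ for at least half of the $m$-subsets $A\subset\omega$. Then a policy is returned, and $c^{\mathrm T}x_0\le J$.

*Proof.* The root states of these programs carry a part of $\mu_0$ with mass at least $1/2$. A centerpoint of this part has depth at least $\alpha_0$ and lies in the convex hull of these states. The corresponding combination of root decisions is admissible in Definition 2.9(a), and it costs at most $J$. $\square$

**Corollary 4.3 (Robustly Feasible Problems).** In the setting of Theorem 4.1, let $J^\star(0)<\infty$ and all $R_i=0$. Then almost surely a policy is returned, and $c^{\mathrm T}x_0\le J^\star(0)$.

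(a) $V_i\le\varepsilon_i$ holds with confidence $1-\theta_i$ if
$$K\ge\frac{C}{\varepsilon_i}\Bigl[q^2(i+q)\log q+q\log\frac1{\theta_i}\Bigr].$$

(b) $V\le\varepsilon$ holds with confidence $1-\theta$ if
$$K\ge\frac{CN}{\varepsilon}\Bigl[q^2(N+q)\log q+q\log\frac1\theta\Bigr].$$

*Proof.* Every string of $N$ distinct samples has the same law as $\delta_{[N]}$. An almost surely feasible policy therefore gives, almost surely, a feasible solution of each of the finitely many programs $\mathrm{TP}[A]$. A sequence of such policies with costs tending to $J^\star(0)$ shows that all optimal values are at most $J^\star(0)$. Lemma 4.2 and Theorem 4.1 complete the proof. $\square$

**Remark 4.4 (Comparison with Open-Loop Decisions).** If all decisions are fixed in advance, the constraint of stage $i$ generally involves the decisions of all preceding stages. Its sample size in [16] then grows linearly in $i$. For fixed $\rho$, part (a) gives the same growth under unrestricted feedback, with one multi-sample serving all stages.

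## 5 The Sampling-and-Discarding Approach

The robust problem is often infeasible, for instance under Gaussian disturbances. In this section, samples are discarded at every node so that the tree programs can imitate a chance-constrained policy.

**Theorem 5.1 (Discarding Theorem).** Let Assumptions 2.1, 2.2, 2.3 and 2.8 hold. Let $\eta\in[0,1]^N$ satisfy $J^\star(\eta)<\infty$, let $\theta\in(0,1)$, and choose
$$R_i:=\bigl\lceil2m\eta_i+i\log(2m)+\log(2/\theta)\bigr\rceil.$$
With confidence $1-\theta$, a policy is returned, it satisfies $c^{\mathrm T}x_0\le J^\star(\eta)$, and
$$V_i\le C'q\,\eta_i+\frac{C'q^2}K\Bigl[(i+q)\log K+\log\frac1\theta\Bigr]\qquad\text{for all }i=1,\dots,N.\tag{5.1}$$
Here $C'$ is a universal constant.

*Proof.* Take a policy that is feasible for (2.1). On the tree of $m$ independent samples, keep exactly those nodes along which this policy has not failed, and use its decisions there.

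Condition on the entries of a node of length $i-1$. The number of its children at which the policy fails at stage $i$ is dominated by a binomial variable with parameters $m$ and $\eta_i$. By the exponential Markov inequality, this number exceeds $R_i$ with probability at most $\exp(2m\eta_i-R_i)$. There are at most $m^{i-1}$ such nodes. The construction is therefore feasible for the tree program, except with probability
$$\sum_{i=1}^Nm^{i-1}(2m)^{-i}\,\frac\theta2\le\frac\theta4.$$

Let the cost of the policy decrease to $J^\star(\eta)$. It follows that a tree program on $m$ samples is infeasible, or has a value above $J^\star(\eta)$, with probability at most $\theta/4$. By Markov's inequality, the hypothesis of Lemma 4.2 holds for $J=J^\star(\eta)$ except with probability $\theta/2$.

Finally, apply (4.1) at stage $i$ with $\theta2^{-i-1}$ in place of $\theta$. Substituting $m=K/(5q)$, $q\le K$ and $2m\le K$ gives (5.1). $\square$

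For prescribed levels $\varepsilon_i$, one may take $\eta_i=\varepsilon_i/(2C'q)$, provided that (2.1) is feasible at these levels. Up to logarithmic factors, $\max_iq^2(i+q)/\varepsilon_i$ samples then ensure $V_i\le\varepsilon_i$ for all stages.

## 6 Example: Committing to a Hidden Code

This section shows that the quadratic dependence on the horizon cannot be avoided. Random gains force a convex decision process to commit to one binary digit per stage, and the second half of the horizon tests these digits.

### 6.1 Problem Statement

Let $N\ge12$ and $T:=\lfloor N/2\rfloor$. Put
$$\psi(j):=(1,j,j^2),\qquad\mathcal C_i:=\operatorname{cone}\{\psi(j)\mid j=0,\dots,2^{\min(i,T)}-1\}.$$
The integers $j$ are called *codes*. Let $S_i$ be the linear map with $S_i\psi(j)=\psi(j+2^{i-1})$ for all $j$. Starting from $\beta_T:=1/2$, define backwards
$$\Lambda_i:=2\cdot4^T/\beta_i,\qquad\beta_{i-1}:=\tfrac14\Lambda_i^{-16T-1}.$$

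The uncertainty $\delta_i=(k_i,E_i)$ has two independent parts. The integer $k_i$ is uniform on $\{1,\dots,8T\}$. The set $E_i\subset\{0,\dots,2^T-1\}$ never contains a certain hidden code $j^\star$. It contains every other code independently with probability $\kappa$.

The decision is $x_i=(v_i,w_i)\in\mathcal C_i\times\mathcal C_i$, with both first coordinates at most $\prod_{l=1}^T\Lambda_l^{16T}$. The cost is zero. With $z_i:=v_i+w_i$, the constraints are $z_0=\psi(0)$ and
$$z_i=v_{i-1}+\Lambda_i^{2k_i}S_iw_{i-1}\qquad\text{for }1\le i\le T,\tag{6.1a}$$
$$z_i=z_{i-1}\in\operatorname{cone}\{\psi(j)\mid0\le j<2^T,\ j\notin E_i\}\qquad\text{for }T<i\le N.\tag{6.1b}$$
All constraints are polyhedral, and Assumption 2.3 holds with $\rho=6$.

The problem is robustly feasible. Set $w_{i-1}=z_{i-1}$ if the binary digit of weight $2^{i-1}$ in $j^\star$ is one, and $v_{i-1}=z_{i-1}$ otherwise. Then $z_T$ is a positive multiple of $\psi(j^\star)$.

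### 6.2 Lower Bound on the Sample Size

For $z=\sum_j\lambda_j\psi(j)\ne0$ with weights $\lambda_j\ge0$, define its *spread about the code $j'$* as
$$\sum_j\lambda_j(j-j')^2\Big/\sum_j\lambda_j.$$
This value depends only on $z$ and $j'$, because numerator and denominator are linear in the coordinates of $z$.

**Lemma 6.1 (Commitment).** Consider any policy that satisfies the constraints of stages $0,\dots,T$. With probability at least $7/8$, the vector $z_T$ has spread at most $1/2$ about some code.

*Proof.* The spread of $z_0$ about the code $0$ is zero. Suppose that $z_{i-1}$ has spread at most $\beta_{i-1}$ about a code $j<2^{i-1}$. Before $\delta_i$ is observed, represent $v_{i-1}$ and $w_{i-1}$ by non-negative weights on the codes, and scale their combined weight to one. Let $\lambda$ and $\lambda'$ be their weights on $j$. All other weights sum to at most $\beta_{i-1}$, so $\max\{\lambda,\lambda'\}\ge1/4$.

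After (6.1a), these two weights become $\lambda$ on $j$ and $\Lambda_i^{2k_i}\lambda'$ on $j+2^{i-1}$. The other weights sum to at most $\Lambda_i^{16T}\beta_{i-1}=1/(4\Lambda_i)$.

The ratio of the two distinguished weights lies in $(1/\Lambda_i,\Lambda_i)$ for at most one value of $k_i$. For all other values, the larger weight carries all but a fraction $2/\Lambda_i$ of the total. The spread of $z_i$ about its code is then at most $2\cdot4^T/\Lambda_i=\beta_i$. The exceptional probabilities sum to at most $T/(8T)$. $\square$

**Theorem 6.2 (Lower Bound).** Let $\rho\ge6$, $N\ge12$, $\varepsilon\in(0,1/32]$ and $\theta\in(0,1/4]$. Consider any method, possibly randomized, that receives the problem data and $K$ samples. Suppose that it returns a policy with $V\le\varepsilon$, with confidence $1-\theta$, whenever Assumptions 2.1–2.3 hold and $J^\star(0)<\infty$. Then
$$K\ge\max\Bigl\{10^{-4}\,\frac{\rho N^2}\varepsilon,\ \frac N{16\varepsilon}\log\frac1\theta\Bigr\}.$$

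*Proof.* For the first bound, run $t:=\lfloor\rho/6\rfloor$ independent copies of (6.1) in parallel, with $\kappa:=32\varepsilon/(tN)\le1/12$. Draw their hidden codes independently and uniformly. Suppose that $K\le10^{-4}\rho N^2/\varepsilon$. Since $t\ge\rho/12$ and $T\ge N/3$, it follows that $\kappa K\le T/8$, and hence $\kappa(K+T)\le T/4$.

A feasible continuation always exists during the first $T$ stages. Using it in place of a failure cannot increase $V$, so the policy may be assumed to pass these stages.

In one copy, let $\hat j$ be a code about which $z_T$ has the least spread. Apart from internal randomness, $\hat j$ depends on $K+T$ draws of the uncertainty. Given these draws, $j^\star$ is uniform among the codes that have appeared in none of that copy's sets $E$. The number $X$ of such codes other than $j^\star$ is binomial, with parameters $2^T-1$ and
$$\pi:=(1-\kappa)^{K+T}\ge4^{-\kappa(K+T)}\ge2^{-T/2}.$$
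Consequently,
$$\Pr[\hat j=j^\star]\le\mathbb E\frac1{1+X}\le\frac1{2^T\pi}\le\frac18.$$

Call a copy *trapped* if $\hat j\ne j^\star$ and the spread about $\hat j$ is at most $1/2$. By Lemma 6.1, each copy is trapped with probability at least $3/4$. By Markov's inequality, at least half of the copies are trapped with probability at least $1/2$.

Hence there is a fixed choice of hidden codes with the following property. With probability at least $1/3$, the method returns a policy for which this event has conditional probability at least $1/4$.

A trapped copy violates (6.1b) whenever $\hat j\in E_i$, because any non-zero conic combination of the other codes has spread at least one about $\hat j$. There are at least $N/2$ such stages. Every policy of the above kind therefore has
$$V\ge\tfrac14\bigl(1-(1-\kappa)^{tN/4}\bigr)\ge\tfrac14\bigl(1-e^{-8\varepsilon}\bigr)>\varepsilon.$$
This contradicts $\theta\le1/4$.

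For the second bound, let $x_i=x_{i-1}\in[-1,1]$, and require $x_i=\delta_i$ whenever $\delta_i\ne0$. The uncertainty equals a hidden sign with probability $\kappa':=4\varepsilon/N$, and zero otherwise. For any policy, $x_0$ differs from one of the two signs with probability at least $1/2$. Under that sign, $V\ge\frac12(1-e^{-4\varepsilon})>\varepsilon$.

A multi-sample consisting of zeros does not distinguish the two signs. Thus $\theta\ge\frac12(1-\kappa')^K\ge\frac12e^{-2\kappa'K}$, and
$$K\ge\frac N{8\varepsilon}\log\frac1{2\theta}\ge\frac N{16\varepsilon}\log\frac1\theta.\qquad\square$$

For fixed $\rho\ge6$, Theorem 6.2 matches Corollary 4.3(b) up to a constant factor. It also shows that the linear growth in Corollary 4.3(a) is necessary. Indeed, if $V_i\le\varepsilon\le1/(32N)$ holds for all stages with joint confidence $3/4$, then $V\le N\varepsilon$, which requires $K\ge10^{-4}\rho N/\varepsilon$.

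The gains in (6.1a) are very large. The example therefore does not exclude better bounds under additional regularity assumptions.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy, *Optimal PAC bounds without uniform convergence*, arXiv:2304.09167, 2023.

[2] L. Breiman, *Bagging predictors*, Machine Learning, 24 (1996).

[3] G. Calafiore and M. C. Campi, *Uncertain convex programs: Randomized solutions and confidence levels*, Math. Program., 102 (2005).

[4] M. C. Campi and S. Garatti, *The exact feasibility of randomized solutions of uncertain convex programs*, SIAM J. Optim., 19 (2008).

[5] M. C. Campi and S. Garatti, *A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality*, J. Optim. Theory Appl., 148 (2011).

[6] R. Chen and J. Luedtke, *On sample average approximation for two-stage stochastic programs without relatively complete recourse*, arXiv:1912.13078, 2019.

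[7] S. Garatti et al., *Scenario theory for multi-criteria data-driven decision making*, arXiv:2604.00553, 2026.

[8] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963).

[9] M. Kamp, M. Boley, O. Missura, and T. Gärtner, *Effective parallelisation for machine learning*, Advances in Neural Information Processing Systems, 2017.

[10] N. Kariotoglou, K. Margellos, and J. Lygeros, *On the computational complexity and generalization properties of multi-stage and recursive scenario programs*, arXiv:1412.4203, 2014.

[11] N. Littlestone and M. Warmuth, *Relating data compression and learnability*, manuscript, 1986.

[12] F. Maggioni, M. Bertocchi, F. Dabbene, and R. Tempo, *Sampling methods for multistage robust convex optimization problems*, arXiv:1611.00980, 2016.

[13] F. Maggioni, F. Dabbene, and G. Ch. Pflug, *Sampling methods for multi-stage robust optimization problems*, Ann. Oper. Res., 2025, doi:10.1007/s10479-025-06545-4.

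[14] R. Rado, *A theorem on general measure*, J. London Math. Soc., 21 (1946).

[15] G. Schildbach, L. Fagiano, C. Frei, and M. Morari, *The scenario approach for stochastic model predictive control with bounds on closed-loop constraint violations*, Automatica, 50 (2014).

[16] G. Schildbach, L. Fagiano, and M. Morari, *Randomized solutions to convex programs with multiple chance constraints*, SIAM J. Optim., 23 (2013); arXiv:1205.2190.

[17] J. W. Tukey, *Mathematics and the picturing of data*, Proc. International Congress of Mathematicians (Vancouver, 1974), vol. 2, 1975.

[18] P. Vayanos, D. Kuhn, and B. Rustem, *A constraint sampling approach for multi-stage robust optimization*, Automatica, 48 (2012).
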